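# Pooling of EPR Pairs in Quantum Key Repeaters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repeater that swaps EPR pairs runs at the rate of its weakest link. We ask whether a surplus of EPR pairs on one link can make up for a shortage on another when the links also carry almost PPT states, meaning states of arbitrarily small logarithmic negativity. If an untrusted station shares $c_i$ EPR pairs with the $i$th of $m$ users, and the almost PPT states may be chosen freely, the optimal conference key rate is exactly the mean of the $c_i$. The converse is a bound by the mean logarithmic negativity, valid for all link states and for two-way communication. For optimally chosen almost PPT states we also determine the rate region of tree networks, and the two-user rate of arbitrary networks, which is a minimum over pairs of cuts. Both network results assume that each link carrying such a state has a trusted end. Without this assumption the two-user formula remains an upper bound, and a fraction 0.45 of it is attained.

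---

Secret key can be carried over long distances by stations that need not be trusted: neighbours distil EPR pairs, and the stations join them by entanglement swapping [1]. Every secret bit then uses one EPR pair on every link of its route. A line of stations is therefore as good as its weakest link, and a network of EPR pairs is as good as its minimum cut [2]. Pairs lying elsewhere are wasted.

Secret key does not require EPR pairs, however. Private states can hold much key and little distillable entanglement, and some states with positive partial transpose (PPT) hold key although they are undistillable [3]. Bäuml, Christandl, Horodecki and Winter [4] introduced the quantum key repeater to find out whether such key can pass an untrusted station. They showed that for certain PPT states hardly any does. Bounds for one-way communication and key-correlated states followed [5, 6]. Recently, following the discovery of entangled states without key [7], the rate was shown to vanish for two PPT links, for jointly undistillable links, and for networks with two PPT links on every path [8–10].

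Private states thus need help from other entanglement. They can also use it, since a station with enough EPR pairs can teleport its share of a private state to the far end [4, 5]. This suggests a question that, to our knowledge, has not been asked. *Must the EPR pairs lie on the links that the key passes through? If pairs on other links will do, what is the exchange rate?*

We show that at an untrusted station equipped with suitable almost PPT states the exchange rate is exactly one to one. Only the total number of EPR pairs around the station matters, even if some of them lead to a trusted node that takes no part in the key. We then derive the formula that replaces the minimum cut in networks.

## Results

*The setting*

A network is a graph whose nodes are trusted or untrusted and whose links carry independent bipartite states. All nodes cooperate, using local operations and classical communication (LOCC) on many copies. The eavesdropper holds the purifications and finally receives everything left at the untrusted nodes. The goal is a private state of the trusted nodes. It consists of key registers and a shield, which must be kept from the eavesdropper.

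Let $E_N$ be the logarithmic negativity and $E_R$ the relative entropy of entanglement. To count EPR pairs, we give link $e$ an integer number $c_e\ge0$ of them, together with a state $\beta_e$ satisfying

$$E_N(\beta_e)\le\delta,\qquad E_R(\beta_e)\le k_e. \tag{1}$$

The first condition makes $\beta_e$ almost PPT in the sense of [4, Supplementary Note 6] and bounds its distillable entanglement by $\delta$. The second bounds its key by $k_e$. We call rates *attainable* if, for every $\delta>0$, some choice of the $\beta_e$ achieves them. For a single group of users, $K^*$ denotes the supremum of the attainable rates. Formal definitions are in Supplementary Note 1.

*A bound by the mean negativity*

Let an untrusted station, Charlie, share arbitrary states $\rho_1,\dots,\rho_m$ with $m$ trusted users. Various groups of at least two users want independent keys. Let $L_i$ be the total rate of the keys held by user $i$. We prove in Supplementary Note 2 that

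$$\sum_i L_i\le\sum_i E_N(\rho_i), \tag{2}$$

and that the fidelity decays exponentially at rates violating (2). For the key repeater rate of [4] this gives, for all states,

$$K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\le\tfrac12E_N(\rho)+\tfrac12E_N(\tilde\rho). \tag{3}$$

As an application, take the private bit $\gamma_V$ defined by the swap operator on a $d\times d$ shield. Previously available were a single-copy bound for large $d$ [4] and the one-way bound $2\log(1+1/d)$ [5]. We obtain

$$\frac1d\le K_{A\leftrightarrow C\leftrightarrow B}(\gamma_V\otimes\gamma_V)\le\log\Big(1+\frac1d\Big). \tag{4}$$

For $d=2$, the target state of the experiment [11], the rate lies between 0.5 and 0.585, although the state holds a full bit of key. Whether the rate drops in this case was left open in [4].

*Key and shield can travel separately*

Charlie can relay key from private states by parity measurements. What he cannot do is keep his shields, because they would reach the eavesdropper. But the shields need not go to the owners of the key. Any trusted node can store them.

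In Supplementary Note 3 we construct almost PPT states for which Charlie holds just one shield qubit per key bit. A key bit delivered over a link then costs one EPR pair in either of two ways. The pair may lie on that link and carry the key, or it may lie on another link and carry away a shield qubit. This matches (2). For a key common to all $m\ge2$ users we find

$$K^*=\min\Big\{\frac{c_1+\dots+c_m}{m},\ \min_i\,(c_i+k_i)\Big\}. \tag{5}$$

For large $k_i$ this is the mean of the $c_i$, whereas the EPR pairs alone give their minimum. The construction also shows that the bound $\frac12E_C(\rho)+\frac12E_D(\tilde\rho)$ of [4], in terms of entanglement cost and distillable entanglement, has optimal coefficients.

*Networks*

Our exact network formulas require the following condition.

> **(T)** Every link with $k_e>0$ has at least one trusted end.

This covers, for example, an untrusted backbone of EPR pairs to which trusted nodes are attached by almost PPT states, EPR pairs or both.

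Write $c(\partial S)$ for the number of EPR pairs on the links leaving a set of nodes $S$, and $k(S,T)$ for the sum of the $k_e$ on the links between $S$ and $T$. For two users $A,B$ in any network satisfying (T), we prove

$$K^*=\mu:=\min_{S,T}\Big[\tfrac12c(\partial S)+\tfrac12c(\partial T)+k(S,T)\Big]. \tag{6}$$

The minimum runs over disjoint sets $S\ni A$ and $T\ni B$ that together contain all trusted nodes. If every node is trusted, $\mu$ is the minimum cut of $c+k$. If $k=0$, it is the minimum cut of $c$. In general it is computed by one maximum-flow calculation. Without (T) we prove $0.45\,\mu\le K^*\le\mu$ (Supplementary Note 5).

For trees satisfying (T) we find the whole rate region for any number of groups (Supplementary Note 4). It is given by the single-link bounds and by inequality (2) applied to every connected set of untrusted nodes.

## Discussion

An untrusted station must pay for each key bit entering or leaving it with one unit of logarithmic negativity, but it can pay on any link to a trusted node. Suppose, for instance, that Alice and Bob share only suitable almost PPT states with Charlie, and that Charlie shares two EPR pairs with a trusted node having no other link. Alice and Bob then obtain one secret bit, and without this dead end their rate vanishes as $\delta\to0$. The extra node learns nothing about the key. A device that securely disposes of two of Charlie's qubits would serve equally well.

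The upper bounds hold for all link states. The matching lower bounds use particular states whose dimension grows as $\delta\to0$, with a large shield at the trusted end. We do not claim tightness for a prescribed state or for exactly PPT states. Nor do we know whether (T) can be dropped from (6). This would follow from almost PPT private states with one shield qubit per key bit at *both* ends.

## Supplementary Note 1

### Definitions

All systems are finite-dimensional and logarithms are binary. We write $\Gamma$ for the partial transpose. The logarithmic negativity $E_N(\rho)=\log\|\rho^\Gamma\|_1$ is additive and bounds $E_D$ from above [12]. The relative entropy of entanglement $E_R(\rho)=\min_{\sigma\text{ separable}}D(\rho\|\sigma)$ is convex and subadditive, and bounds the distillable key from above [3]. Both equal one on an EPR pair.

A *key pattern* for $m$ parties is a nonempty set $\mathcal P\subseteq[D_1]\times\dots\times[D_m]$ with two properties:

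- **(P1)** For each $i$, every value of the $i$th entry occurs in exactly $|\mathcal P|/D_i$ elements.
- **(P2)** An element of $\mathcal P$ is determined by any $m-1$ of its entries.

Independent keys of $\ell_j$ bits for groups $G_j$, each with at least two members, form a key pattern with $\log D_i=\sum_{j:\,i\in G_j}\ell_j$. A party holding no key has $D_i=1$.

A *private state* [3, 13] and its *privacy test* [3, 14] are

$$\gamma=\frac1{|\mathcal P|}\sum_{x,y\in\mathcal P}|x\rangle\langle y|\otimes U_x\sigma U_y^\dagger,\qquad 
\Pi=\frac1{|\mathcal P|}\sum_{x,y\in\mathcal P}|x\rangle\langle y|\otimes U_xU_y^\dagger. \tag{7}$$

Party $i$ holds the $i$th key register. The shield is distributed among the parties, $\sigma$ is a state on it, and the $U_x$ are unitaries. The operator $\Pi$ is a projector with $\operatorname{tr}\Pi\gamma=1$. Hence $\operatorname{tr}\Pi\tau$ is at least the squared fidelity of $\tau$ with $\gamma$, and at least $1-\|\tau-\gamma\|_1$.

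A private state stays private if the entire key of some group, or a duplicate of a key register, is counted as part of the shield. In the first case the new $U_x$ is controlled by the absorbed key. In the second it includes a shift that writes the duplicate.

A protocol on a network with link states $\rho_e$ is an LOCC operation among all nodes on $\bigotimes_e\rho_e^{\otimes n}$, followed by the partial trace over the untrusted nodes. Rates $(R_j)$ for groups $G_j$ of trusted nodes are *achievable* if the outputs of a sequence of protocols approach private states of the trusted nodes in trace norm, with $\liminf_n\ell_j/n\ge R_j$. For the line $A$–$C$–$B$ with $C$ untrusted, the optimal rate is $K_{A\leftrightarrow C\leftrightarrow B}$.

## Supplementary Note 2

### Mean Negativity Bound

We estimate the coherence between two key values twice, once from the link states and once from their partial transposes. For PPT links, this pairing of estimates comes from [7] and was developed in [8]. Merging two such estimates through an operator geometric mean is known in matrix analysis; see [15]. Here we use the weight $1/m$ together with the product structure of the links, so that each final term contains the negativity of only one link.

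Fix $\lambda_1,\dots,\lambda_m>0$ with $\prod_i\lambda_i=1$. For tuples $a,b$ of positive semidefinite operators $a_i,b_i$ on $C_i$, put

$$\mathsf M(a,b)=\frac1m\sum_{i=1}^m\lambda_i\;a_1\otimes\dots\otimes a_{i-1}\otimes b_i\otimes a_{i+1}\otimes\dots\otimes a_m .$$

We say that an operator $Y$ is *dominated* by a pair $(G,H)$ of positive semidefinite operators if

$$|\langle\phi|Y|\chi\rangle|^2\le\langle\phi|G|\phi\rangle\langle\chi|H|\chi\rangle\quad\text{for all }\phi,\chi .$$

**Lemma 1.** *If $Y$ is dominated by $(\bigotimes_i a_i,\bigotimes_i a'_i)$ and by $(\bigotimes_i b_i,\bigotimes_i b'_i)$, then it is dominated by $(\mathsf M(a,b),\mathsf M(a',b'))$.*

**Proof.** Adding $\epsilon\mathbb 1$ to every factor preserves the hypotheses, so by continuity we may assume all factors invertible. Define

$$\hat Y=\Big(\bigotimes_i a_i\Big)^{-1/2}Y\Big(\bigotimes_i a'_i\Big)^{-1/2},\qquad g_i=a_i^{-1/2}b_ia_i^{-1/2},\qquad G=\bigotimes_i g_i,$$

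and define $H$ like $G$ from the primed operators. The hypotheses say that $\|\hat Y\|\le1$ and $\|G^{-1/2}\hat YH^{-1/2}\|\le1$.

The function $z\mapsto G^{-z/2}\hat YH^{-z/2}$ is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$. Its norm is at most one on both boundary lines, because imaginary powers are unitary. By the three-lines theorem the same holds at $z=1/m$. Thus $\hat Y$ is dominated by $(G^{1/m},H^{1/m})$.

The $g_i$, extended by identities, commute. The inequality of arithmetic and geometric means therefore gives

$$G^{1/m}=\prod_i(\lambda_ig_i)^{1/m}\le\frac1m\sum_i\lambda_ig_i,$$

and likewise for $H$. Conjugating the right-hand side by $(\bigotimes_i a_i)^{1/2}$ yields $\mathsf M(a,b)$, and the claim follows. ∎

**Theorem 2.** *Let Charlie hold $C=C_1\cdots C_m$ and share a state $\rho_i$ on $A_iC_i$ with party $i$. Apply a trace-preserving map whose Kraus operators are products across $A_1:\dots:A_m:C$, and let $\tau$ be the output after Charlie is traced out. Then, for every key pattern and every privacy test,*

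$$\operatorname{tr}\Pi\tau\le\prod_{i=1}^m\left(\frac{\|\rho_i^\Gamma\|_1}{D_i}\right)^{1/m}. \tag{8}$$

**Proof.** Let $\Gamma$ act on Charlie's systems. Put $\rho=\bigotimes_i\rho_i$, $\omega_i=|\rho_i^\Gamma|$ and $\omega=\bigotimes_i\omega_i$. Then $\rho^\Gamma=\sqrt\omega\,Z\sqrt\omega$ with $\|Z\|\le1$.

Absorbing the final trace into the map, we may write its Kraus operators as $J^1_r\otimes\dots\otimes J^m_r\otimes\langle q_r|$, where the $q_r$ are vectors in $C$ and

$$\sum_r\Big(\bigotimes_iJ_r^{i\dagger}J_r^i\Big)\otimes|q_r\rangle\langle q_r|=\mathbb 1. \tag{9}$$

Fix $r$ and suppress it. Let $J^i(u)=\langle u|J^i$ be the component of $J^i$ with key value $u$, and put $J(x)=\bigotimes_iJ^i(x_i)$. Define operators on $C_i$ by

$$a_i(u)=\operatorname{tr}_{A_i}\!\big[J^i(u)^\dagger J^i(u)\,\rho_i\big],\qquad 
b_i(u)=\operatorname{tr}_{A_i}\!\big[J^i(u)^\dagger J^i(u)\,\omega_i^\Gamma\big].$$

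Both are positive semidefinite. For $b_i(u)$ this holds even if $\omega_i^\Gamma$ is not, since $b_i(u)$ is the transpose of the same expression formed with $\omega_i$. Write $a(x)$ for the tuple $(a_i(x_i))_i$, and similarly $b(x)$.

The contribution of this Kraus operator to $\operatorname{tr}\Pi\tau$ is $|\mathcal P|^{-1}\sum_{x,y}\langle q|Y_{xy}|q\rangle$, where the operator $Y_{xy}$ on $C$ is defined by

$$\langle\phi|Y_{xy}|\chi\rangle=\operatorname{tr}\big[U_yU_x^\dagger\,J(x)\,\langle\phi|\rho|\chi\rangle\,J(y)^\dagger\big].$$

Splitting $\rho=\sqrt\rho\sqrt\rho$ and using the Cauchy–Schwarz inequality for the Hilbert–Schmidt product gives

$$|\langle\phi|Y_{xy}|\chi\rangle|^2\le\langle\phi|\bigotimes_ia_i(x_i)|\phi\rangle\;\langle\chi|\bigotimes_ia_i(y_i)|\chi\rangle .$$

On the other hand, $\langle\phi|\rho|\chi\rangle=\langle\bar\chi|\sqrt\omega Z\sqrt\omega|\bar\phi\rangle$, where the bar denotes complex conjugation. The same inequality now gives

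$$|\langle\phi|Y_{xy}|\chi\rangle|^2\le\big\|J(y)\langle\bar\phi|\sqrt\omega\big\|_2^2\,\big\|J(x)\langle\bar\chi|\sqrt\omega\big\|_2^2
=\langle\phi|\bigotimes_ib_i(y_i)|\phi\rangle\;\langle\chi|\bigotimes_ib_i(x_i)|\chi\rangle .$$

Note that $x$ and $y$ have changed places. By Lemma 1 with $\phi=\chi=q$,

$$|\langle q|Y_{xy}|q\rangle|\le\tfrac12\langle q|\,\mathsf M(a(x),b(y))+\mathsf M(a(y),b(x))\,|q\rangle .$$

We sum this over $x,y\in\mathcal P$. Let $\hat a_i=\sum_ua_i(u)$ and $\hat b_i=\sum_ub_i(u)$. By (P1), and by (P2) together with positivity,

$$\sum_{y\in\mathcal P}b_i(y_i)=\frac{|\mathcal P|}{D_i}\,\hat b_i,\qquad 
\sum_{x\in\mathcal P}\bigotimes_{j\ne i}a_j(x_j)\le\bigotimes_{j\ne i}\hat a_j .$$

The contribution of the Kraus operator is therefore at most

$$\frac1m\sum_i\frac{\lambda_i}{D_i}\,\langle q|\,\hat b_i\otimes\bigotimes_{j\ne i}\hat a_j\,|q\rangle .$$

By (9), the $i$th expectation value sums over $r$ to $\operatorname{tr}\big[\omega_i^\Gamma\otimes\bigotimes_{j\ne i}\rho_j\big]=\|\rho_i^\Gamma\|_1$. Hence

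$$\operatorname{tr}\Pi\tau\le\frac1m\sum_i\lambda_i\frac{\|\rho_i^\Gamma\|_1}{D_i}.$$

Choosing the $\lambda_i$ so that all $m$ terms are equal proves (8). ∎

**Corollary 3.** *The following hold for arbitrary link states.*

*(a) For one untrusted station joined to $m$ trusted users, all achievable rates satisfy (2).*

*(b) In any network, let $S\ni A$ and $T\ni B$ be disjoint sets that together contain all trusted nodes, and let $W$ be the set of remaining nodes. Every achievable rate $R$ for $A$ and $B$ satisfies*

$$R\le\frac12\sum_{e\in\partial W}E_N(\rho_e)+\sum_{e\text{ between }S\text{ and }T}E_R(\rho_e). \tag{10}$$

**Proof.** (a) LOCC maps have product Kraus operators. For $n$ copies, (8) reads

$$\operatorname{tr}\Pi\tau\le2^{-\frac1m\left(\sum_i\log D_i-n\sum_iE_N(\rho_i)\right)},$$

which decays exponentially if (2) is violated.

(b) Merge each of $S$, $T$ and $W$ into a single party, with $W$ as Charlie. Preparing the links inside a party, and discarding the untrusted nodes inside it, are local operations. Let $\alpha$ and $\kappa$ denote the first and second terms on the right of (10).

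Suppose a protocol on $n$ copies passes a privacy test for $\ell$ bits with probability at least $1-\epsilon$. Replace each link between $S$ and $T$ by a closest separable state, and let $p$ be the new probability of passing. Separable states can be prepared by LOCC, so Theorem 2 with $m=2$ gives $p\le2^{n\alpha-\ell}$.

The relative entropy between the two inputs is $n\kappa$. Its monotonicity under the protocol and the test gives $n\kappa\ge(1-\epsilon)\log(1/p)-1$. Thus

$$\ell\le n\alpha+\frac{n\kappa+1}{1-\epsilon}.$$

Divide by $n$, and let $n\to\infty$ and $\epsilon\to0$. ∎

### Example: the swap private bit

The state $\gamma_V$ is the two-party private bit (7) with $\sigma=\mathbb 1/d^2$, $U_0=\mathbb 1$ and $U_1$ the swap. It has $\|\gamma_V^\Gamma\|_1=1+1/d$ [4], so (3) gives the upper bound in (4).

For the lower bound, measure both shields in the computational basis. The outcomes agree with probability $1/d$, and an exact EPR pair is then left. These pairs can be swapped.

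## Supplementary Note 3

### Private States with One Small Shield

We generalise the swap private bit of [3] by letting the key decide who holds which shield qubits. Let $I_1,\dots,I_D$ be subsets of $[N]$, each of size $t$. Let $U_x$ be a permutation of $N$ qubits that hands those in $I_x$ to the first party and the others to the second. Put

$$\gamma=\frac1D\sum_{x,y}|xx\rangle\langle yy|\otimes\frac{U_xU_y^\dagger}{2^N}. \tag{11}$$

**Lemma 4.** *The state (11) satisfies $E_R(\gamma)\le\log D$ and*

$$\|\gamma^\Gamma\|_1=\frac1D\sum_{x,y}2^{-|I_x\setminus I_y|}. \tag{12}$$

*In particular, there are such states with $\|\gamma^\Gamma\|_1\le2$ of the following two kinds.*

*(a) For every $t\ge1$: $t$ key bits, with $t$ shield qubits at the first party.*

*(b) For every large $t$: $\lceil0.45\,t\rceil$ key bits, with $t$ shield qubits at each party.*

**Proof.** The state $\hat\gamma=D^{-1}\sum_x|xx\rangle\langle xx|\otimes\mathbb 1/2^N$ is separable and $\gamma\le D\hat\gamma$. This gives the bound on $E_R$.

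The permutation $U_xU_y^\dagger$ moves $j=|I_x\setminus I_y|$ qubits in each direction. Up to local permutations before and after, it consists of $j$ two-qubit swaps and an identity. The partial transpose of a two-qubit swap has trace norm 2, so $\|(U_xU_y^\dagger)^\Gamma\|_1=2^{N-j}$. In $\gamma^\Gamma$ this block stands at position $|yx\rangle\langle xy|$. Different blocks occupy different rows and different columns, so their trace norms add. This proves (12).

For (a), take $D=2^t$, $N=tD$ and pairwise disjoint sets. Then (12) equals $1+(D-1)/D<2$.

For (b), take $N=2t$ and draw the $D=2^{\lceil0.45t\rceil}$ sets independently and uniformly. For $x\neq y$,

$$\mathbb E\,2^{-|I_x\setminus I_y|}=\binom{2t}{t}^{-1}\sum_j\binom tj^22^{-j}
\le\frac{2t+1}{4^t}\Big(\sum_j\binom tj2^{-j/2}\Big)^2
=(2t+1)\Big(\frac{1+2^{-1/2}}2\Big)^{2t}.$$

Since $\big(\frac{1+2^{-1/2}}2\big)^2<0.73<2^{-0.45}$, the expectation of (12) tends to one. ∎

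This family cannot have one shield qubit per key bit at both ends while keeping the negativity bounded. For $N=2t$, let $u_j$ be the fraction of sets containing $j$. The average of $|I_x\setminus I_y|$ is $\sum_ju_j(1-u_j)\le t/2$, so by convexity (12) is at least $D\,2^{-t/2}$.

### Example: tightness of the cost and distillation bound

It is shown in [4] that $K_{A\leftarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\le\frac12E_C(\rho)+\frac12E_D(\tilde\rho)$, where the arrows indicate that Alice only receives messages.

Let $\rho$ consist of $2t+r$ EPR pairs. Let $\tilde\rho$ consist of $r$ EPR pairs and the state of Lemma 4(a), with Charlie as the first party. Charlie teleports his $2t+r$ qubits of $\tilde\rho$ to Alice, which yields $t+r$ key bits. Since $E_D(\tilde\rho)\le E_N(\tilde\rho)\le r+1$, the bound is at most $t+r+\frac12$. It is therefore attained to within half a bit for all $t\ge1$ and $r\ge0$.

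### Routing Key and Shield

Put $s=1$ if the network satisfies (T), and $s=1/0.45$ otherwise.

**Lemma 5.** *Let $f_e,g_e,h_e\ge0$ satisfy $f_e+h_e\le c_e$ and $g_e\le k_e$. Suppose that rates are assigned to finitely many key trees and shield paths as follows.*

*(i) Each key tree is a subtree of the network that is assigned to a group and contains its members. The total rate of the key trees using link $e$ is at most $f_e+g_e$.*

*(ii) Each shield path leads from an untrusted node to a trusted node. The total rate of the shield paths using $e$ is at most $h_e$. The total rate of those starting at an untrusted node $v$ is at least $s\sum_{e\ni v}g_e$.*

*Then the rates obtained by summing, for each group, the rates of its key trees are attainable.*

**Proof.** *Link states.* Under (T), let $\gamma$ be the state of Lemma 4(a), with the small shield at the untrusted end if there is one. Otherwise use Lemma 4(b). In both cases an untrusted node holds at most $s$ shield qubits per key bit. Put

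$$\beta_e=p_e\gamma+(1-p_e)|{\perp\perp}\rangle\langle{\perp\perp}|,\qquad p_e=k_e/\log D,$$

where $\perp$ is a locally orthogonal flag and $t$ is so large that $p_e\le1$. Then $E_R(\beta_e)\le k_e$ and $E_N(\beta_e)\le\log(1+p_e)$. So (1) holds once $t$ is large enough, and we fix such a $t$.

*Resources.* Call a *pair* either an EPR pair or two corresponding key qubits of a copy of $\gamma$. Fix a small $\eta>0$. From $n$ copies of the network, a key tree of rate $r$ is to produce $\lfloor(1-2\eta)nr\rfloor$ bits, each using one pair on every link of the tree.

For large $n$, link $e$ can supply these from at most $nf_e$ EPR pairs and at most $(1-\eta)ng_e$ pairs of key qubits. The nodes read the flags. By the law of large numbers, the required copies of $\gamma$ are present with probability tending to one.

The copies used leave at most $(1-\eta)ns\sum_{e\ni v}g_e+O(1)$ shield qubits at an untrusted node $v$, and none if that sum is zero. By (ii), for large $n$ they can be teleported to trusted nodes with at most $nh_e$ further EPR pairs on link $e$. Unused copies are discarded.

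*Protocol.* Let the string $w$ list the values of the pairs in use, including all key pairs of the copies of $\gamma$ that are used. The state of these pairs and the shields is proportional to

$$\sum_{w,w'}|ww\rangle\langle w'w'|\otimes U_w\sigma U_{w'}^\dagger,$$

with $\sigma$ maximally mixed. The nodes now do the following and announce all outcomes.

1. They measure the pairs not assigned to any secret bit in the computational basis.
2. For each secret bit, every node measures the parities between its qubits of the assigned pairs. A tree is connected, so this leaves exactly one free binary value. Thus $w$ becomes a known function $w(x)$ of the string $x$ of free values, and the amplitudes remain uniform.
3. By local bit flips, they make all qubits assigned to a secret bit hold its free value. Each member of the group keeps one of these qubits. The others are measured in the Hadamard basis, which multiplies $U_{w(x)}$ by a known sign.
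4. The untrusted nodes teleport their shields along the shield paths.

The untrusted nodes are left with nothing but the public record $o$ and systems independent of the output. Given $o$, the trusted nodes hold a state of the form (7) with some unitaries $U^o_x$. If one of them stores $o$ in its shield, the averaged state also has this form, with $U_x=\sum_o|o\rangle\langle o|\otimes U_x^o$. Letting $\eta\to0$ completes the proof. ∎

The record is independent of the key, and given both, the shields are maximally mixed. A node that only stores shields therefore learns nothing about the key.

## Supplementary Note 4

### Rate Region of Tree Networks

Removing a link $e$ splits a tree in two. Given rates $R_j$ for groups $G_j$, let the *load* $L_e$ be the sum of the $R_j$ over the groups with members on both sides.

**Theorem 6.** *In a tree network satisfying (T), nonnegative rates $(R_j)$ are attainable if and only if*

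$$L_e\le c_e+k_e\quad\text{for every link }e, \tag{13}$$

$$\sum_{e\in\partial W}L_e\le\sum_{e\in\partial W}c_e\quad\text{for every connected set }W\text{ of untrusted nodes}. \tag{14}$$

**Proof.** *Necessity.* Merge each side of $e$ into one party. Count duplicate key registers, and the keys of groups lying on one side, as shield. This gives bipartite key at rate $L_e$ from a state with $E_R\le c_e+k_e$, which proves (13).

For (14), merge $W$ into one station and each component of the remaining forest into one party. Each component is joined to $W$ by exactly one link $e$. Count duplicates, and the keys of groups lying inside one component, as shield. What remains is a key pattern in which the component behind $e$ holds key at rate $L_e$. The state on $e$ has $E_N\le c_e+\delta$, so Corollary 3(a) and $\delta\to0$ give (14).

*Sufficiency.* Give each group the smallest subtree containing it, and put

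$$f_e=\min\{L_e,c_e\},\qquad g_e=L_e-f_e,\qquad h_e=c_e-f_e .$$

By (13), $g_e\le k_e$. It remains to find shield paths. These form a flow with capacities $h_e$, with supply $\sum_{e\ni v}g_e$ at each untrusted node $v$, and with the trusted nodes as sinks. By the max-flow min-cut theorem [16], such a flow exists if

$$\sum_{v\in W}\sum_{e\ni v}g_e\le\sum_{e\in\partial W}h_e$$

for every set $W$ of untrusted nodes.

By (T), $g_e=0$ on links inside $W$, so the left side equals $\sum_{e\in\partial W}g_e$. Since $g_e-h_e=L_e-c_e$, the condition is the sum of (14) over the connected components of $W$. Lemma 5 now applies. ∎

For one station and a key common to all $m$ users, every load equals $R$ and (14) reads $mR\le\sum_ic_i$. This proves (5).

For the dead end in the Discussion, the loads are $(R,R,0)$ and the numbers of EPR pairs are $(0,0,2)$. If $k_e\ge1$ on the first two links, then $K^*=1$.

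## Supplementary Note 5

### Two Users in an Arbitrary Network

In a general graph, key and shield compete for the same EPR pairs. We reduce this problem with two commodities to a problem with one by passing to their sum and difference, a device from the theory of two-commodity flows [17].

Define a directed network as follows. Each untrusted node $v$ has two copies $v^+$ and $v^-$, while for a trusted node $v^+=v^-=v$. For each link $e$ and each of its two orientations $(u,v)$, introduce three arcs:

- $u^+\to v^+$, with capacity $c_e/2$;
- $u^-\to v^-$, with capacity $c_e/2$;
- $u^+\to v^-$, with capacity $k_e$.

**Lemma 7.** *The maximum flow from $A$ to $B$ in this network equals $\mu$ as defined in (6).*

**Proof.** A cut is described by the sets $S_\pm$ of nodes $v$ whose copy $v^\pm$ lies on the side of $A$. These two sets contain the same trusted nodes. The capacity of the cut is

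$$\tfrac12c(\partial S_+)+\tfrac12c(\partial S_-)+\sum_{(u,v):\ u\in S_+,\ v\notin S_-}k_{uv}. \tag{15}$$

Let $S=S_+\cap S_-$, and let $T$ be the complement of $S_+\cup S_-$. This pair is admissible in (6). Submodularity of the cut function gives

$$c(\partial S_+)+c(\partial S_-)\ge c(\partial S)+c(\partial T),$$

and the last term of (15) is at least $k(S,T)$. So every cut has capacity at least $\mu$.

Conversely, given an admissible pair $S,T$, take $S_+=S$ and let $S_-$ be the complement of $T$. Then (15) equals the bracket in (6). The minimum cut is thus $\mu$, and the max-flow min-cut theorem gives the claim. ∎

**Theorem 8.** *For two users in any finite network, $0.45\,\mu\le K^*\le\mu$. If the network satisfies (T), then $K^*=\mu$.*

**Proof.** *Upper bound.* The state on link $e$ has $E_N\le c_e+\delta$ and $E_R\le c_e+k_e$. Corollary 3(b) and $\delta\to0$ give

$$K^*\le\tfrac12c(\partial W)+c(S,T)+k(S,T),$$

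where $c(S,T)$ counts the EPR pairs between $S$ and $T$. This is the bracket in (6), because $c(\partial S)+c(\partial T)=c(\partial W)+2c(S,T)$.

*Lower bound.* Take a flow of value $\mu$ from Lemma 7. Let $P(u,v)$ and $Q(u,v)$ be the net flows on the arcs of the first and second kind. They are antisymmetric and bounded in modulus by $c_e/2$. Let $X(u,v)\in[0,k_e]$ be the flow on the arc of the third kind, and let $X^{\rm out}(v)=\sum_wX(v,w)$ and $X^{\rm in}(v)=\sum_wX(w,v)$.

Write $\operatorname{div}$ for net outflow. Conservation at the two copies of an untrusted node $v$ reads

$$\operatorname{div}P(v)=-X^{\rm out}(v),\qquad \operatorname{div}Q(v)=X^{\rm in}(v). \tag{16}$$

Put $\bar X(u,v)=X(u,v)-X(v,u)$, and define on each link

$$f_e=|P+Q|,\qquad g_e=|\bar X|,\qquad h_e=|Q-P| .$$

Then $g_e\le k_e$ and $f_e+h_e=2\max\{|P|,|Q|\}\le c_e$.

Identifying the two copies of each node shows that $P+Q+\bar X$ is a flow of value $\mu$ from $A$ to $B$ in the original graph. Its path decomposition gives key paths of total rate $\mu$, using link $e$ at rate at most $f_e+g_e$.

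The shields follow $Q-P$. By (16), every untrusted node satisfies

$$\operatorname{div}(Q-P)(v)=X^{\rm in}(v)+X^{\rm out}(v)\ge\sum_{e\ni v}g_e .$$

In particular, all sinks of $Q-P$ are trusted. Its path decomposition therefore contains paths from each untrusted $v$ to trusted nodes, of total rate at least $\sum_{e\ni v}g_e$. Together these paths use link $e$ at rate at most $h_e$.

Finally, divide the rates of the key paths, and the numbers $f_e$ and $g_e$, by $s$, leaving the shield paths unchanged. The hypotheses of Lemma 5 then hold, so $\mu/s$ is attainable. This is $\mu$ under (T) and $0.45\,\mu$ otherwise. ∎
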